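\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of Optimal Hypothesis Selection\\ from Samples and Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given candidates $q_1,\dots,q_n$ and samples from an unknown distribution $p$, we seek a distribution within total
variation distance $2\min_i\TV(p,q_i)+\epsilon$ of $p$. Kale, Shaeiri and Talwar (2026) showed that
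$O(\log(n/\delta)/\epsilon^2)$ samples and time nearly linear in $n$ suffice for confidence $1-\delta$, even if the
candidates can only be sampled and compared pointwise. We give a short, self-contained proof of their theorem, with all
of its oracle bounds. The learner runs multiplicative weights on examples that come either from $p$ or from the
candidates. The main new step is to pass both kinds of example through the same filter. The filter's acceptance
probabilities then never have to be computed or approximated, so a crude betting test will do. The only tail bounds we
use are the inequalities of Markov and Ville. The proof also gives a sampler that adds no error and makes only
$O(\log(1/\epsilon))$ attempts.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hypothesis selection asks us to approximate an unknown distribution $p$ about as well as the best of $n\ge1$ candidates
$q_1,\dots,q_n$ does. All of these distributions live on a countable domain $\X$. The learner receives $\epsilon\in(0,1]$,
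$\delta\in(0,1)$ and samples from $p$. With probability at least $1-\delta$, its output $q$ must satisfy
\[
  \TV(p,q)\;\le\;\alpha\cdot\OPT+\epsilon,\qquad\text{where }\OPT=\min_i\TV(p,q_i).
\]
We want the factor $\alpha$ to be small, at a cost that does not grow with $\X$.

\paragraph{Prior work.} The minimum distance estimate~\cite{Yat85,DL01} selects a candidate with $\alpha=3$ from
$O(\log(n/\delta)/\epsilon^2)$ samples. Bousquet, Kane and Moran~\cite{BKM19} reached $\alpha=2$ by allowing outputs other
than the candidates, and no smaller factor is possible~\cite{CDSS14,BKM19}. Bousquet et al.~\cite{BBEKM21} brought the
sample complexity of factor $2$ close to that of factor $3$. These learners look for a distribution $\bar u$ with
\begin{equation}\label{eq:goal}
  \TV(\bar u,q_i)\;\le\;\TV(p,q_i)+2\epsilon\qquad\text{for all } i\in[n].
\end{equation}
The triangle inequality through the best candidate turns \eqref{eq:goal} into $\TV(p,\bar u)\le2\,\OPT+2\epsilon$.

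\paragraph{Computation.} Aamand, Aliakbarpour, Chen and Silwal~\cite{AACS26} asked whether a factor below $3$ is possible
with optimally many samples and in time independent of $\X$. Zou~\cite{Zou26} combined multiplicative weights with
pointwise weighted medians to get a fast algorithm with factor $3$. Two independent papers then reached factor $2$ with
pointwise weighted quantiles. The learner of Aamand et al.~\cite{AACSSZ26} evaluates the densities $q_i(x)$. That of Kale,
Shaeiri and Talwar~\cite{KST26} only compares them, and theirs is the theorem that we reprove.

\paragraph{The oracle model.} As in~\cite{KST26}, the learner may make three kinds of call:
\begin{itemize}[itemsep=0pt]
\item[(S)] draw an independent sample from a candidate $q_i$ of its choice;
\item[(C)] ask whether $q_i(x)>q_j(x)$, for a point $x$ and indices $i,j$;
\item[(P)] draw an independent sample from $p$.
\end{itemize}
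Real arithmetic and internal random draws need no oracle. Inside $O(\cdot)$, $\log x$ means $\max\{1,\ln x\}$.

\subsection{Our results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $T=\lceil324\ln((n+1)/\delta)/\epsilon^2\rceil$. There is an algorithm that calls \textup{(P)} at most $T$ times and
returns $T$ vectors in $\R^{n+1}$, which describe a distribution $\bar u$. With probability at least $1-\delta$ this
distribution satisfies \eqref{eq:goal}, and so $\TV(p,\bar u)\le2\,\OPT+2\epsilon$. The expected numbers of calls to
\textup{(S)} and \textup{(C)} are, respectively,
\[
  O\Bigl(\min\{n\epsilon^{-2},\,\epsilon^{-3}\}\log\tfrac n\delta\Bigr)\quad\text{and}\quad
  O\Bigl(\min\{n^2\epsilon^{-2},\,\epsilon^{-4}\log\tfrac1\epsilon+n\epsilon^{-2}\}\log\tfrac n\delta\Bigr).
\]
From the description one can draw a sample with law exactly $\bar u$. A draw makes no call to \textup{(P)}, and in
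expectation it makes $O(\epsilon^{-1}\log\frac1\epsilon)$ calls to \textup{(S)} and $O(\epsilon^{-2}\log^2\frac1\epsilon)$
calls to \textup{(C)}.
\end{theorem}

This is the main theorem of~\cite[\S1.1]{KST26}, with a somewhat better sampler. Theirs adds an error $\beta$ and is
capped at $\lceil(3/\epsilon)\ln(1/\beta)\rceil$ attempts. Ours adds none and is capped at $\lceil\log_2(3/\epsilon)\rceil$.

\paragraph{Comparison with~\cite{KST26}.} The plan of the algorithm is theirs. We keep their $n+1$ experts, their
quantiles and one-sided distance, their race between $p$ and the candidates, and their way of sampling the output by
replaying a random round. Uniform proposals are also theirs, as is the idea of testing a rank by comparison coins, with
early rejection and a budget adapted to the variance. We prove everything that we use. The proof is simpler for four
reasons.
\begin{enumerate}[itemsep=2pt]
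\item \emph{No explicit kernel.} Their race must know the normalizer of its rank kernel and draw from that kernel. So they
solve a binomial kernel by beta integrals, couple it to a sequential test by Bernstein bounds at dyadic checkpoints, and
analyze the race a second time to absorb the coupling error \cite[Lemmas~30 and~32, Proposition~35]{KST26}. Our race needs
no formula for the kernel. There is one test, and its analysis is Lemma~\ref{lem:test}.
\item \emph{No best response.} We bound the weighted gain on each single example, by the distance of its rank from a
target. This replaces their weighted subgradient density and their integral formula for the bias. A dummy candidate
$q_0=0$ removes the degenerate rounds.
\item \emph{No normalization.} We define $\bar u$ to be the law of the capped sampler. One pointwise inequality then replaces
the case analyses in \cite[Proposition~15, Lemma~17]{KST26}.
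\item \emph{One potential.} A single use of Markov's inequality replaces a regret bound and two martingale bounds.
\end{enumerate}

\paragraph{Comparison with~\cite{AACSSZ26}.} That paper runs multiplicative weights over $2n$ constraints, chosen to leave
room for rounding an unnormalized density to a distribution. It takes time $O(n\epsilon^{-2}\log\frac n\delta)$, with no
$\epsilon^{-4}$ term. It relies on the numerical values $q_i(x)$, which our oracles do not provide, so it does not give
Theorem~\ref{thm:main}.

\subsection{Our techniques}\label{sec:techniques}

\paragraph{Signed examples.} For a function $v\ge0$ on $\X$ and a distribution $q$, define the \emph{overlap}
\[
  \omega(v,q)\;=\;\sum_x\min\{v(x),q(x)\}.
\]
It is concave and nondecreasing in $v$, and it equals $1-\TV(v,q)$ when $v$ is a distribution. So \eqref{eq:goal} asks that
$\bar u$ overlap each candidate almost as much as $p$ does. We keep a weight $w_i$ for each candidate and one more weight
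$w_0$. An example is a point $x$ with a rank $r\in[0,1)$, and it marks the candidates that are largest at $x$, up to total
weight $r$. An example from $p$ raises the marked weights and lowers $w_0$. An example from the candidates does the
opposite. If $r$ is close to $w_0$, the total weight barely changes, so no single weight can keep growing. This will
imply \eqref{eq:goal}.

\paragraph{One filter for both signs.} We therefore filter the examples, keeping those with $r$ close to $w_0$. Ranks of
examples from the candidates are expensive to compute, so we test them by random comparisons. Ranks of examples from $p$
are ours to choose. We draw them uniformly and put them through the same test, although we know them already. Whatever
distortion the test causes is then the same on both sides, and the analysis allows any common distortion. In particular,
the test may wrongly reject half of the good ranks. Unknown normalizers drop out in a similar way in the Bernoulli race
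of~\cite{DHKN17}, and learning from signed data and model samples recalls noise-contrastive estimation~\cite{GH10}.

\paragraph{Organization.} Section~\ref{sec:framework} proves \eqref{eq:goal} for any suitable source of examples.
Sections~\ref{sec:uniform} and~\ref{sec:filter} supply a source for $n\le1/\epsilon$ and for $n>1/\epsilon$.
Section~\ref{sec:cost} adds up the costs.

\section{The framework}\label{sec:framework}

Throughout, $\eta=\epsilon/18$, so that $\eta^2T\ge\ln((n+1)/\delta)$. Both the learner and the filter are analyzed with
the inequality
\begin{equation}\label{eq:recip}
  \frac1{1+z}\;=\;1-z+\frac{z^2}{1+z}\;\le\;1-z+2z^2\qquad(z\ge-\tfrac12).
\end{equation}

\subsection{Multiplicative weights}\label{sec:mwu}

We use the linear form of the update, as in~\cite{AHK12,Zou26}. Start with $y_{0,i}=1$ for $i=0,\dots,n$. Round $t$ plays
$w_t=y_{t-1}/\sum_iy_{t-1,i}$, receives random gains $g_t\in[-1,1]^{n+1}$, and sets $y_{t,i}=y_{t-1,i}(1+\eta g_{t,i})$.
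All weights stay positive. Write $\Ex_t$ for expectation given the first $t-1$ rounds.

\begin{lemma}[No expert gains much]\label{lem:mwu}
Suppose that $\Ex_t\langle w_t,g_t\rangle\le2\eta$ in every round. Then with probability at least $1-\delta$,
\[
  \frac1T\sum_{t=1}^T\Ex_tg_{t,i}\;\le\;6\eta\;=\;\frac\epsilon3\qquad\text{for all } i=0,\dots,n.
\]
\end{lemma}

\begin{proof}
Put $G_{t,i}=\sum_{s\le t}\Ex_sg_{s,i}$, which is determined by the first $t-1$ rounds, and
\[
  \Phi_t\;=\;\sum_{i=0}^ny_{t,i}\;+\;\sum_{i=0}^n\frac{e^{\eta G_{t,i}}}{y_{t,i}}.
\]
Round $t$ multiplies the first sum by $1+\eta\langle w_t,g_t\rangle$, whose conditional mean is at most $e^{2\eta^2}$. It
multiplies term $i$ of the second sum by $e^{\eta\Ex_tg_{t,i}}/(1+\eta g_{t,i})$. By \eqref{eq:recip}, the conditional mean of
this factor is at most $e^{\eta\Ex_tg_{t,i}}(1-\eta\Ex_tg_{t,i}+2\eta^2)\le e^{2\eta^2}$. Hence
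$\Ex\Phi_T\le2(n+1)e^{2\eta^2T}\le2\delta e^{3\eta^2T}$, and by Markov's inequality $\Phi_T\le2e^{3\eta^2T}$ with probability
at least $1-\delta$. The AM--GM inequality gives $\Phi_T\ge2e^{\eta G_{T,i}/2}$ for every $i$. So on that event
$G_{T,i}\le6\eta T$.
\end{proof}

\subsection{Ranks and quantiles}\label{sec:ranks}

Fix a positive probability vector $w$ on $\{0,\dots,n\}$, and let $q_0$ be the zero function. At a point $x$, list the
indices by decreasing $q_i(x)$, putting the larger index first in a tie. Thus $0$ comes last, and one call to (C) decides
the order of any two other indices. Cut $[0,1)$ into consecutive half-open \emph{cells} of lengths $w_i$, in the order of
the list. Locating the cell of a given index takes at most $n-1$ comparisons. For a \emph{rank} $r\in[0,1)$ define
\begin{align*}
  Q_r(x)&=q_j(x),\ \text{where $j$ is the index whose cell contains $r$},\\
  h_i(x,r)&=\text{the fraction of the cell of $i$ that lies to the left of $r$}.
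\end{align*}

\begin{lemma}[Facts about ranks]\label{lem:ranks}
For all $x\in\X$, $r\in[0,1)$ and $i\in[n]$:
\begin{enumerate}[itemsep=1pt]
\item[(a)] $\sum_{k=1}^nw_kh_k(x,r)\le r$, with equality if $Q_r(x)>0$;
\item[(b)] $h_i(x,r)\,\bigl(p(x)-Q_r(x)\bigr)\ge\min\{p(x),q_i(x)\}-\min\{Q_r(x),q_i(x)\}$;
\item[(c)] $r\sum_{x'}Q_r(x')\le1$;
\item[(d)] given $x$ and $r$, all the numbers $h_k(x,r)$ can be computed with $O(n)$ comparisons.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With the term $k=0$ included, the sum is $r$. If $Q_r(x)>0$, then $r$ is not in the last cell, so that term vanishes.

(b) Drop the arguments. We have $h_i=1$ if $q_i>Q_r$ and $h_i=0$ if $q_i<Q_r$. Hence
$\min\{Q_r,q_i\}=h_iQ_r+(1-h_i)q_i$. Subtract this from $\min\{p,q_i\}\le h_ip+(1-h_i)q_i$.

(c) Since $Q_r(x)$ is nonincreasing in $r$, we have $rQ_r(x)\le\int_0^1Q_s(x)\,ds=\sum_kw_kq_k(x)$. Sum over $x$.

(d) The median of $m$ ordered items can be found with $O(m)$ comparisons~\cite{BFPRT73}. Split the list at its median and
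recurse on the half whose cells contain $r$. This finds the index $j$ at total cost $O(n+n/2+\cdots)$. Then compare $j$
with every other index.
\end{proof}

\subsection{Proposal schemes and the race}\label{sec:race}

\begin{definition}[Proposal scheme]\label{def:scheme}
A \emph{proposal scheme} specifies, for each $w$, a random \emph{trial} that does not call \textup{(P)} and either accepts
or rejects. An accepted trial reports a sign $\sigma\in\{+1,-1\}$ and, if $\sigma=-1$, a point $X$. It also has a rank $R$,
which can be computed with $O(n)$ further comparisons. Two conditions must hold.
\begin{enumerate}[itemsep=1pt]
\item[(a)] \emph{Symmetry.} For some nonzero measure $\nu$ on $[0,1)$ and all $x\in\X$,
\[
  \Pr[\text{accept},\,\sigma=+1,\,R\in dr]=\nu(dr),\qquad
  \Pr[\text{accept},\,\sigma=-1,\,X=x,\,R\in dr]=Q_r(x)\,\nu(dr).
\]
\item[(b)] \emph{Small bias.} $\Ex\bigl[\,|R-w_0|\bigm|\text{accept}\bigr]\le2\eta$.
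\end{enumerate}
\end{definition}

The algorithm does not need to know $\nu$. The \emph{race} for $w$ runs independent trials until one accepts. If the
accepted sign is $+1$, it then draws $X\sim p$. The first accepted trial has the law of a trial conditioned on acceptance.
So, with $\nu_w=\nu/\Pr[\text{accept}]$, the outcome $(\sigma,X,R)$ satisfies
\begin{equation}\label{eq:law}
\begin{aligned}
  \Pr[\sigma=+1,\,X=x,\,R\in dr]&=p(x)\,\nu_w(dr),\\
  \Pr[\sigma=-1,\,X=x,\,R\in dr]&=Q_r(x)\,\nu_w(dr).
\end{aligned}
\end{equation}
The \emph{gains} of the race are
\[
  g_0=-\sigma,\qquad g_i=\sigma\,h_i(X,R)\quad(i\in[n]).
\]

\begin{lemma}[Gains of the race]\label{lem:race}
We have $\Ex\langle w,g\rangle\le2\eta$, and for every $i\in[n]$,
\[
  \Ex g_i\;\ge\;\int\bigl(\omega(p,q_i)-\omega(Q_r,q_i)\bigr)\,\nu_w(dr).
\]
\end{lemma}

\begin{proof}
If $\sigma=-1$, then $Q_R(X)>0$ almost surely, by \eqref{eq:law}. So Lemma~\ref{lem:ranks}(a) gives
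$\langle w,g\rangle\le\sigma(R-w_0)$ for both signs, and the first claim follows from the bias condition. By \eqref{eq:law},
$\Ex g_i=\int\sum_xh_i(x,r)(p(x)-Q_r(x))\,\nu_w(dr)$. Now apply Lemma~\ref{lem:ranks}(b).
\end{proof}

\subsection{The algorithm}\label{sec:algo}

\noindent\rule{\textwidth}{0.5pt}

\noindent\textbf{Learner.} Run $T$ rounds of multiplicative weights, taking $g_t$ to be the gains of a fresh race for
$w_t$. Return $w_1,\dots,w_T$.

\smallskip
\noindent\textbf{Sampler.} Make up to $K=\lceil\log_2(3/\epsilon)\rceil$ independent attempts. An attempt picks $t\in[T]$
uniformly and runs trials for $w_t$ until one accepts. If the sign is $-1$, output the point $X$ and stop. If all $K$ signs
are $+1$, output a sample from $q_1$.

\noindent\rule{\textwidth}{0.5pt}

\medskip
\noindent We define $\bar u$ as the law of the sampler's output, given $w_1,\dots,w_T$.

\begin{theorem}[Accuracy]\label{thm:accuracy}
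With any proposal scheme, $\bar u$ satisfies \eqref{eq:goal} with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:race} supplies the hypothesis of Lemma~\ref{lem:mwu}. Fix a run in which the conclusion of
Lemma~\ref{lem:mwu} holds. For the analysis, pick $t\in[T]$ uniformly and run a fresh race for $w_t$, with outcome
$(\sigma,X,R)$ and gains $g$. The law of a race depends on the past only through its weights, so
\[
  \Ex g_i\;=\;\frac1T\sum_t\Ex_tg_{t,i}\;\le\;\frac\epsilon3\qquad(i=0,\dots,n).
\]
Let $\rho=\Pr[\sigma=+1]$. Since $\Ex g_0=1-2\rho$, we get $\rho\ge\frac12(1-\frac\epsilon3)\ge\frac13$. Put
$v(x)=\Pr[\sigma=-1,\,X=x]/\rho$.

\emph{The function $v$ has large overlaps.} Write $Q^t_r$ for the quantile under $w_t$. By \eqref{eq:law},
$\nu_{w_t}(dr)/(\rho T)$ is a probability measure on pairs $(t,r)$, and $v$ is the average of $Q_r^t$ under it. So
Lemma~\ref{lem:race} and the concavity of the overlap give, for $i\in[n]$,
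\[
  \omega(p,q_i)-\omega(v,q_i)\;\le\;\Ex g_i/\rho\;\le\;\epsilon.
\]

\emph{The sampler nearly dominates $v$.} The sampler outputs $x$ at attempt $k$ with probability
$\rho^{k-1}\cdot\rho v(x)$. By Bernoulli's inequality and $\sum_{k\ge1}k2^{-k}=2$,
\[
  \sum_{k=1}^K\rho^k\;\ge\;\sum_{k=1}^K2^{-k}\Bigl(1-\frac{k\epsilon}3\Bigr)\;\ge\;1-2^{-K}-\frac{2\epsilon}3\;\ge\;1-\epsilon .
\]
Thus $\bar u\ge(1-\epsilon)v$ pointwise. Overlaps are at most $1$, so
\[
  \omega(\bar u,q_i)\;\ge\;(1-\epsilon)\,\omega(v,q_i)\;\ge\;\omega(v,q_i)-\epsilon\;\ge\;\omega(p,q_i)-2\epsilon,
\]
which is \eqref{eq:goal}.
\end{proof}

\section{Uniform proposals}\label{sec:uniform}

When $n$ is small we can insist on the rank $w_0$ exactly, by guessing whose cell contains it. The trial sets $R=w_0$ and
draws $I$ uniformly from $\{0,\dots,n\}$. If $I=0$, it accepts with sign $+1$. Otherwise it draws $X\sim q_I$, and it accepts
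with sign $-1$ if and only if the cell of $I$ at $X$ contains $w_0$.

\begin{proposition}[The uniform scheme]\label{prop:uniform}
This is a proposal scheme, and a trial accepts with probability at least $1/(n+1)$.
\end{proposition}

\begin{proof}
The trial accepts with sign $+1$ with probability $1/(n+1)$. At a point $x$, exactly one cell contains $w_0$, say that of
$j$. So the trial accepts with sign $-1$ and point $x$ with probability $q_j(x)/(n+1)=Q_{w_0}(x)/(n+1)$. This includes the
case $j=0$. Symmetry holds with $\nu$ the mass $1/(n+1)$ at $w_0$, and the bias is zero.
\end{proof}

\paragraph{Cost per race.} A trial makes at most one call to (S) and $n-1$ calls to (C). A race runs at most $n+1$ trials in
expectation, so its expected costs are $O(n)$ and $O(n^2)$.

\section{Filtered proposals}\label{sec:filter}

\paragraph{Intuition.} When $n$ is large we draw the index from $w$ and avoid computing its rank. A comparison against a
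random index is a coin whose bias is that rank. Two gamblers bet on these coins, one that the bias is above $w_0$ and the
other that it is below. We reject as soon as either gets rich, which happens quickly when the rank is far from $w_0$. This
is a fixed-stake version of the hedged capital process of Waudby-Smith and Ramdas~\cite{WR24}, in the tradition of Wald's
sequential tests~\cite{Wal45}.

\subsection{The betting test}\label{sec:test}

Write $a=w_0$ and set
\[
  \Delta=\frac\eta4,\qquad \lambda=\min\Bigl\{\frac1{16},\frac\Delta{2a}\Bigr\},\qquad
  N=\Bigl\lceil\frac{\ln(4/\Delta^2)}{\lambda\Delta}\Bigr\rceil .
\]
The test keeps two capitals, both starting at $1$. Each coin $\xi\in\{0,1\}$ multiplies them by
\[
  1+\lambda(\xi-a-\Delta)\qquad\text{and}\qquad1+\lambda(a-\xi-\Delta),
\]
respectively. The test stops and fails as soon as a capital reaches $4$. It passes if this has not happened after $N$
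coins. Let $\kappa(r)$ be the probability of passing when the coins are independent with mean $r$.

\begin{lemma}[Near and far ranks]\label{lem:test}
Let $d=|r-a|$.
\begin{enumerate}[itemsep=1pt]
\item[(a)] If $d\le\Delta$, then $\kappa(r)\ge\frac12$.
\item[(b)] If $d\ge4\Delta$, then $\kappa(r)\le\Delta^2$, and the expected number of coins is at most $16/(\lambda d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All factors lie in $[\frac78,\frac98]$.

(a) Both factors have mean at most $1$, so both capitals are supermartingales. By Ville's inequality~\cite{Vil39}, a
nonnegative supermartingale started at $1$ ever reaches $4$ with probability at most $\frac14$.

(b) One of the two factors is $1+z$ with $\Ex z=\lambda(d-\Delta)$ and
\[
  \Ex z^2\;=\;\lambda^2\bigl(r(1-r)+(d-\Delta)^2\bigr)\;\le\;\lambda^2(r+d)\;\le\;\lambda^2(a+2d)
  \;\le\;\lambda\Bigl(\frac\Delta2+\frac d8\Bigr).
\]
So \eqref{eq:recip} gives $\Ex[1/(1+z)]\le1-\lambda(\frac34d-2\Delta)\le1-\lambda d/4$. If the test has not failed after $k$
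coins, the reciprocal of this capital exceeds $\frac14$. By independence and Markov's inequality, that has probability at
most $4(1-\lambda d/4)^k$. Taking $k=N$ gives $\kappa(r)\le4e^{-\lambda\Delta N}\le\Delta^2$. Summing over $k\ge0$ bounds the
expected number of coins.
\end{proof}

\subsection{The filtered scheme}\label{sec:scheme}

The trial draws a uniform sign $\sigma$, and then a rank $R$ and coins of mean $R$, as follows.
\begin{itemize}[itemsep=2pt]
\item If $\sigma=+1$, draw $R$ uniformly from $[0,1)$ and generate the coins internally.
\item If $\sigma=-1$, draw $I\sim w$, and reject at once if $I=0$. Otherwise draw $X\sim q_I$ and a uniform $U\in[0,1)$. Let $R$
be the point a fraction $U$ of the way along the cell of $I$ at $X$, but do not compute it. For each coin, draw a fresh
$J\sim w$ and a fresh uniform $V\in[0,1)$. The coin is $1$ if $J$ precedes $I$ at $X$, or if $J=I$ and $V<U$, and it is $0$
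otherwise. Given $(I,X,U)$, these coins are independent with mean $R$, and each costs at most one comparison.
\end{itemize}
For either sign, the trial accepts if and only if the coins pass the betting test.

\begin{proposition}[The filtered scheme]\label{prop:filter}
This is a proposal scheme. A trial accepts with probability at least $\Delta/4$, and it uses
$O(\epsilon^{-1}\log\frac1\epsilon)$ coins in expectation.
\end{proposition}

\begin{proof}
\emph{Symmetry.} Before the test, $\Pr[\sigma=+1,\,R\in dr]=\frac12dr$. For $r$ in the cell of $i$ at $x$,
\[
  \Pr[\sigma=-1,\,X=x,\,R\in dr]\;=\;\tfrac12\,w_iq_i(x)\,\frac{dr}{w_i}\;=\;\tfrac12\,Q_r(x)\,dr .
\]
The test multiplies both densities by $\kappa(r)$. So symmetry holds with $\nu(dr)=\frac12\kappa(r)\,dr$.

\emph{Bias.} The ranks within $\Delta$ of $a$ form an interval of length at least $\Delta$. By Lemma~\ref{lem:test}(a),
$\Pr[\text{accept}]\ge\nu([0,1))\ge\Delta/4$. By Lemma~\ref{lem:test}(b), $\Pr[\text{accept},\,|R-a|\ge4\Delta]\le\Delta^2$.
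Therefore
\[
  \Ex\bigl[\,|R-a|\bigm|\text{accept}\bigr]\;\le\;4\Delta+\frac{\Delta^2}{\Delta/4}\;=\;2\eta .
\]

\emph{Coins.} Recall that $\Delta=\epsilon/72$. If $a\le8\Delta$, then $\lambda=\frac1{16}$, and $N$ itself is
$O(\epsilon^{-1}\log\frac1\epsilon)$. Otherwise $\lambda a=\Delta/2$. A rank $r\le a/2$ has $|r-a|\ge a/2>4\Delta$, so by
Lemma~\ref{lem:test}(b) it uses at most $32/(\lambda a)=64/\Delta$ coins in expectation. At ranks $r>a/2$, the density of $R$
is $\frac12+\frac12\sum_xQ_r(x)\le1/r\le2/a$, by Lemma~\ref{lem:ranks}(c). Use the bound $N$ within $4\Delta$ of $a$ and
Lemma~\ref{lem:test}(b) elsewhere. These ranks contribute at most
\[
  \frac2a\Bigl(8\Delta N+2\int_{4\Delta}^1\frac{16}{\lambda s}\,ds\Bigr)
  \;=\;O\Bigl(\frac{\log(1/\Delta)}{\lambda a}\Bigr)\;=\;O\bigl(\epsilon^{-1}\log\tfrac1\epsilon\bigr).\qedhere
\]
\end{proof}

\paragraph{Cost per race.} A trial calls (S) at most once. All its comparisons involve the same $I$ and $X$, so by
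remembering the answers it makes at most $n-1$ of them, however many coins it uses. A race runs at most
$4/\Delta=O(1/\epsilon)$ trials in expectation. Whether a trial is run depends only on the earlier trials, so the expected
cost of a race is the expected number of trials times the expected cost of one. This gives $O(1/\epsilon)$ calls to (S) and
$O(\min\{n/\epsilon,\,\epsilon^{-2}\log\frac1\epsilon\})$ calls to (C).

\section{Oracle complexity}\label{sec:cost}

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Scheme & Used when & (S) per race & (C) per race\\
\midrule
Uniform & $n\le1/\epsilon$ & $O(n)$ & $O(n^2)$\\
Filtered & $n>1/\epsilon$ & $O(1/\epsilon)$ & $O(\min\{n/\epsilon,\ \epsilon^{-2}\log\frac1\epsilon\})$\\
\bottomrule
\end{tabular}
\caption{Expected oracle calls made by the trials of one race. The bounds hold for every $w$.}
\label{tab:cost}
\end{table}

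\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the scheme as in Table~\ref{tab:cost}. Theorem~\ref{thm:accuracy} gives \eqref{eq:goal}. In the first row
$n^2\le\epsilon^{-2}$, and in the second $n/\epsilon\le n^2$. So in both rows a race makes, in expectation,
\[
  O\bigl(\min\{n,\epsilon^{-1}\}\bigr)\ \text{calls to (S)}\qquad\text{and}\qquad
  O\bigl(\min\{n^2,\epsilon^{-2}\log\tfrac1\epsilon\}\bigr)\ \text{calls to (C)}.
\]
A round of the learner runs one race and calls (P) at most once. It spends $O(n)$ more comparisons on $R$ and the gains, by
Lemma~\ref{lem:ranks}(d). Multiplying by $T=O(\epsilon^{-2}\log\frac n\delta)$ gives the learner's bounds. The sampler runs
the trials of at most $K=O(\log\frac1\epsilon)$ races and draws at most one further sample, from $q_1$. It computes neither
ranks nor gains, and it never calls (P). This gives its bounds.
\end{proof}

\paragraph{Running time.} The work outside the oracles is small as well. A round spends $O(n)$ arithmetic operations on the
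weights and their prefix sums, after which a coin takes $O(\log n)$ operations. The count in Proposition~\ref{prop:filter}
includes the coins generated internally. So the learner's expected time is
$\tilde O((n\epsilon^{-2}+\epsilon^{-4})\log\frac n\delta)$, as in~\cite{KST26}, where $\tilde O$ hides logarithmic factors.

\section{AI Use Disclosure}

The proofs and the text of this paper were produced by an AI system (Claude). They have not been refereed or formally
verified.

\begin{thebibliography}{99}\small

\bibitem{AACS26} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen and S.~Silwal. How fast can you find a good hypothesis?
\emph{COLT}, 2026. arXiv:2509.03734.

\bibitem{AACSSZ26} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, S.~Silwal, R.~Stevens and L.-Y. Zou. A good way to find good
hypotheses. arXiv:2612.03066, 2026.

\bibitem{AHK12} S.~Arora, E.~Hazan and S.~Kale. The multiplicative weights update method: a meta-algorithm and
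applications. \emph{Theory of Computing}, 8:121--164, 2012.

\bibitem{BFPRT73} M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest and R.~E. Tarjan. Time bounds for selection.
\emph{J. Comput. Syst. Sci.}, 7(4):448--461, 1973.

\bibitem{BBEKM21} O.~Bousquet, M.~Braverman, K.~Efremenko, G.~Kol and S.~Moran. Statistically near-optimal hypothesis
selection. \emph{FOCS}, 2021.

\bibitem{BKM19} O.~Bousquet, D.~Kane and S.~Moran. The optimal approximation factor in density estimation. \emph{COLT},
2019. arXiv:1902.05876.

\bibitem{CDSS14} S.-O. Chan, I.~Diakonikolas, R.~A. Servedio and X.~Sun. Near-optimal density estimation in near-linear time
using variable-width histograms. \emph{NIPS}, 2014.

\bibitem{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{DHKN17} S.~Dughmi, J.~Hartline, R.~Kleinberg and R.~Niazadeh. Bernoulli factories and black-box reductions in
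mechanism design. \emph{STOC}, 2017. arXiv:1703.04143.

\bibitem{GH10} M.~Gutmann and A.~Hyv\"arinen. Noise-contrastive estimation: a new estimation principle for unnormalized
statistical models. \emph{AISTATS}, 2010.

\bibitem{KST26} S.~Kale, A.~Shaeiri and K.~Talwar. Statistically optimal and near linear time hypothesis selection.
arXiv:2611.30003, 2026.

\bibitem{Vil39} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{Wal45} A.~Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 16(2):117--186, 1945.

\bibitem{WR24} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting.
\emph{J. R. Stat. Soc. Ser. B}, 86(1):1--27, 2024. arXiv:2010.09686.

\bibitem{Yat85} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Ann. Statist.}, 13(2):768--774, 1985.

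\bibitem{Zou26} L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.

\end{thebibliography}

\end{document}
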